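\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\rr}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\App}{\mathrm{App}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Sparse Training Costs Samples and Saves No Compute:\\ Minimax Rates for Mixture of Experts under a Budget of Expert Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}

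\begin{document}
\maketitle

\begin{abstract}
A sparse Mixture-of-Experts (MoE) model with $D$ parameters can be estimated at the rate $\tilde{\mathcal O}(D/n)$, just as a dense one can. The estimators behind this statement consult all $K$ experts on every training sample. We determine the minimax rate when training is itself sparse: the experts are black boxes, and only $m$ of them may be run on each sample. Put $\rho=K/m$. For linear softmax Top-$k$ routing with fixed $k$ and $m\ge 2k$, the rate is
\[
\min\big\{1,\ \sqrt{\rho D/n},\ \rho^{\gamma}D/n\big\}
\]
up to logarithmic factors. The exponent is $\gamma=1$ for Top-$1$ routing. For $k\ge2$ it is $\gamma=3/2$ when the experts are frozen and $\gamma=k$ when they are trained together with the router. For frozen experts and $k\ge 2$ we also find the exact cost of running only $s$ experts at test time: $\rho^{3/2}$ becomes $\rho^{3/2}+\rho^2/s$. Consequently, dense training followed by sparse inference is minimax optimal in samples and in expert calls simultaneously, while sparse training can require a polynomially larger budget of both. The upper bounds are oracle inequalities for arbitrary sparse gating classes. They rest on a tempered squared loss and on an experimental design that preserves the variance of a given distribution over routers.
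\end{abstract}

\section{INTRODUCTION}

A sparse MoE model holds $K$ experts and runs $k$ of them on each input \citep{shazeer,fedus}. \citet{ghosh} asked what this adaptive routing costs statistically. They proved that least squares over a Top-$k$ or Top-$p$ class with $D$ parameters has estimation error $\tilde{\mathcal O}(D/n)$, plus a routing term. For linear Top-$k$ gates the routing term is of no larger order, so the number of active experts disappears from the rate. They concluded that sparsity lowers computation and leaves the worst-case sample complexity unchanged.

That conclusion concerns inference. To minimize the training loss over all routers, one needs the output of every expert on every training sample. Sparse systems are not trained in this way. They run a few experts per sample and never see what the others would have produced. Practitioners regard this as a real difficulty, and have proposed making training denser in order to remove it \citep{pan,panda}.

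We determine the statistical cost of this missing information. A procedure may run at most $m$ experts on each training sample and at most $s$ on a test input. It may choose them adaptively, and all its other computation is free. Write $\rho=K/m$ for the factor by which sparsity reduces the work per training sample. Our contributions are the following.

\step{Sharp rates.} For linear softmax Top-$k$ routing, $m\ge2k$ and large $n$, the minimax risk is $D/n$ times the factor below, up to logarithms and constants depending on $k$.
\begin{center}
\begin{tabular}{l|c|c}
 & dense inference ($s=K$) & any $k\le s\le K$\\ \hline
Top-$1$ & $\rho$ & $\rho$\\
Top-$k$, $k\ge2$, frozen experts & $\rho^{3/2}$ & $\rho^{3/2}+\rho^2/s$\\
Top-$k$, trainable experts & $\rho^k$ & $\rho^k$
\end{tabular}
\end{center}
Theorem~\ref{thm:minimax} gives the rate for every $n$ and every $m\ge2$ under dense inference. Its lower bounds hold in well-specified models and apply to all estimators, whether or not they output an MoE.

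\step{The cost in compute.} Reaching risk $\varepsilon$ takes at least of order $KD/\varepsilon$ expert calls, however many samples are available and however the calls are spread over them (Theorem~\ref{thm:calls}). Dense training attains this. For $k\ge2$ and small $\varepsilon$, sparse training needs a budget $nm$ that is larger by a power of $\rho$.

\step{Oracle inequalities.} The upper bounds allow misspecification, random design, and any Top-$k$ or Top-$p$ gating class with finite empirical entropy. For frozen experts, their dependence on $k$ is polynomial (Theorem~\ref{thm:frozen}).

\step{A variance-preserving design.} The main tool is Lemma~\ref{lem:design}. It produces bounded estimates of the outputs of all routers at once, with average variance proportional to the disagreement among the routers that are still plausible.

\section{RELATED WORKS}

\noindent\textbf{Statistical Theory of Sparse MoE.}
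\citet{zhao} bound the generalization gap of Top-$k$ models by the Natarajan dimension of the router. \citet{ghosh} obtain fast rates by covering the gating class separately within each selection pattern, and prove a lower bound for the expert parameters. \citet{he} give oracle inequalities for learning Top-$k$ gates, and \citet{nguyen} study density estimation and expert recovery. These analyses do not limit the number of experts consulted during training, so they correspond to $m=K$.

\step{Prediction with Limited Advice.}
\citet{seldin} compete with the best of $K$ experts while observing $m$ per round, and obtain average regret of order $\sqrt{\rho\log K/n}$. The closest work to ours is by \citet{sb21,sb23}. For curved losses, they show that two observations per round permit a fast rate, which is of order $\rho/n$ up to a logarithm, and that one observation does not. Their comparator is a single expert, that is, a constant Top-$1$ router. We use their idea of centering the loss estimates at a sampled predictor and paying for the variance with the curvature of the loss; see also \citet{thune}. Applied directly to Top-$k$ routing, this idea costs $\rho^k$, and Theorem~\ref{thm:general}(a) is that adaptation. We show that $\rho^k$ is optimal for trainable experts, and that the optimal factor for frozen experts is $\rho^{3/2}+\rho^2/s$ for every fixed $k\ge2$.

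\step{Regression with Few Observed Attributes.}
With frozen experts and constant gates, our problem is a form of linear regression with limited attribute observation \citep{cbss,hk}. Theorem~\ref{thm:general}(b) uses the sampling scheme of those papers. For $k$-sparse comparators, \citet{fkk} obtain average regret $O\big((K/(m-k))^2\sqrt{k\log K/n}\big)$, and \citet{cao} give further bounds for that problem. Faster rates are known under restricted isometry or similar conditions \citep{kale,murata}. We impose no such condition, and our comparators change their support with the input.

\step{Tools.}
We use exponential weights with online-to-batch conversion \citep{audibert}. Estimating linear losses through an optimal design is standard in linear bandits \citep{kw,bubeck}; the new property of our design is Lemma~\ref{lem:design}(iii). Our lower bounds compare each instance with a null instance as in \citet{auer}, and place inputs on circles as in \citet{dh}. The hard instances borrow from the light bulb problem \citep{valiant} and from additive secret sharing.

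\section{BACKGROUND}

\noindent\textbf{Notation.}
The letters $c,C$ denote positive absolute constants, and $c_k,C_k$ may depend on $k$. We assume $n\ge2$ and take measurability for granted. Vector norms are Euclidean unless marked.

Expert $i\in[K]$ is a map $a_i(x;\vartheta_i)\in\rr^{d_{\rm out}}$ with parameter $\vartheta_i\in[0,1]^{d_e}$. The experts are \emph{frozen} if $d_e=0$. A gate $g$ assigns to each input $x$ a probability vector $g(x)\in\rr^K$ with at most $k$ nonzero entries. This includes Top-$k$ routing, and Top-$p$ routing with $k=\lceil Kp\rceil$. Given a class $\cG$ of gates, the MoE class is
\[
\cH=\Big\{f(x)=\sum_{i=1}^K g_i(x)\,a_i(x;\vartheta_i)\ :\ g\in\cG,\ \vartheta\in[0,1]^{Kd_e}\Big\}.
\]
We identify $f$ with the pair $(g^f,\vartheta^f)$ that defines it.

\begin{assumption}[Data model]\label{as:data}
The pairs $(x_t,y_t)_{t\le n}$ are i.i.d., with $x_t\sim\mu$ and $y_t=f_*(x_t)+\xi_t$. We have $\|f_*(x)\|\le1$ and $\E[e^{\langle v,\xi_t\rangle}\mid x_t]\le e^{\|v\|^2/2}$ for all $v$. Each $a_i(x;\cdot)$ has norm at most $1$ and is $L$-Lipschitz for the sup norm.
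\end{assumption}

\begin{definition}[Budgeted procedures]
A \emph{call} to expert $i$ at $x$ returns the function $a_i(x;\cdot)$. An \emph{$(m,s)$-procedure} knows $\cG$, $L$ and the data, but has access to the experts only through calls. During training it calls at most $m$ experts at each $x_t$, adaptively and in any order. Its predictor $\hat f$ calls at most $s$ experts at the test input. The procedure may be randomized.
\end{definition}

For a frozen expert, a call is one forward pass. For a trainable expert, it is a pass through an expensive fixed body, after which a known trainable head can be evaluated freely. Our lower bounds also cover weaker calls, which return only a value and a gradient.

The risk is $\E\|\hat f-f_*\|_\mu^2$, where $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. The approximation error is $\App=\inf_{f\in\cH}\|f-f_*\|_\mu^2$. Let $N_\cG$ be the least number such that, for any $n$ inputs, some $N_\cG$ members of $\cG$ approximate every gate within $1/n$ in $\ell_1$ at all of those inputs. The complexity of the class is
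\[
H=1+\log N_\cG+Kd_e\log(1+Ln).
\]
For Lipschitz gates with $d_g$ parameters whose selector has Natarajan dimension $d_N$, the covers built by \citet{ghosh} give $H=\tilde{\mathcal O}(Kd_e+d_g+kd_N)$.

A \emph{linear softmax Top-$k$ gate} on $\rr^d$ keeps the $k$ largest scores $w_i^\top x$, breaks ties by index, and applies a softmax to the kept scores. These gates need no bound on the weights.

\begin{lemma}\label{lem:linear}
The class of all linear softmax Top-$k$ gates has $\log N_\cG\le Kd\log(5K^3n^2)$.
\end{lemma}

\section{ESTIMATION ERROR RATES}

We first treat general experts, then frozen experts, and finally prove that the rates are optimal. All proofs are in the supplement. Throughout, $k\le s\le K$, and we put $\kappa_s=1$ if $s\ge2k$ and $\kappa_s=2$ otherwise.

\subsection{General MoE Class}

\begin{theorem}\label{thm:general}
Let Assumption~\ref{as:data} hold.
\begin{enumerate}
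\item[(a)] If $2k\le m\le K$, some $(m,s)$-procedure satisfies
\[
\E\|\hat f-f_*\|_\mu^2\le\kappa_s\App+C\,(2e\rho)^k\,\frac Hn .
\]
\item[(b)] If $2\le m\le K$, some $(m,s)$-procedure satisfies
\[
\E\|\hat f-f_*\|_\mu^2\le\App+C\sqrt{\frac{\rho H}n}+\frac{2k}{s}\one\{s<K\}.
\]
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark (Dense training).}
At $m=K$, part (a) is a random-design counterpart of the sparse oracle inequalities of \citet{ghosh}. For $m<K$, the factor $\rho^k$ is the waiting time until a random set of experts contains the whole active set of a given router.

\subsection{Frozen Experts}

For frozen experts there is no need to wait for each active set.

\begin{theorem}\label{thm:frozen}
Let Assumption~\ref{as:data} hold with frozen experts, and let $2k\le m\le K$. Some $(m,s)$-procedure satisfies
\[
\E\|\hat f-f_*\|_\mu^2\le\kappa_s\App+Ck^3\Big(\rho^{3/2}+\frac{\rho^2}s\Big)\frac{H\log^2(Kn)}n .
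\]
\end{theorem}

\noindent\textbf{Remark (Where the exponent $3/2$ comes from).}
The procedure maintains a distribution $Q$ over models. At the current input, let $\bar f$ and $V$ be the mean and variance of their outputs. Instead of the squared loss, the procedure estimates the \emph{tempered loss}
\begin{equation}\label{eq:tempered}
\cL(f)=2\langle f-\bar f,\bar f-f_*\rangle+\lambda\|f-\bar f\|^2,\qquad 0\le\lambda\le1 .
\end{equation}
Up to a constant, $\lambda=1$ gives the squared loss and $\lambda=0$ its linearization. The linear part can be estimated with variance about $\rho V$, and the quadratic part with variance about $\lambda^2\rho^2V$. In return, the quadratic part earns a credit $\lambda V$ in the regret bound. The ratio of variance to credit is $\rho/\lambda+\lambda\rho^2$, which is smallest at $\lambda=\rho^{-1/2}$. A predictor limited to $s$ experts can average only $s/k$ models. This costs $kV/s$ and forces $\lambda\gtrsim k/s$, which produces the term $\rho^2/s$.

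\medskip
This argument needs estimates that are bounded for all models and whose variance is proportional to $V$. Sampling from an optimal design does not give the second property, since it may select models that $Q$ has long discarded. Sampling from $Q$ does not give the first. The next lemma gives both.

\begin{lemma}[Variance-preserving design]\label{lem:design}
Let $Q$ be a distribution with full support on a finite set. Let $\psi_f\in\rr^r$ satisfy $\|\psi_f\|^2\le2$ for each $f$ in this set, and let $\epsilon\in(0,1)$. There are a distribution $q$ and coefficients $\chi(f,h)$ such that, with $W=Cr\log(2/\epsilon)$, for all $f$ and $h$:
\begin{enumerate}
\item[(i)] $\big\|\sum_{h'}q_{h'}\chi(f,h')\psi_{h'}-\psi_f\big\|\le\sqrt\epsilon$;
\item[(ii)] $|\chi(f,h)|\le W$ and $\sum_{h'}q_{h'}\chi(f,h')^2\le W$;
\item[(iii)] $\sum_{f'}Q_{f'}\,q_h\,\chi(f',h)^2\le4W Q_h$.
\end{enumerate}
\end{lemma}

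\subsection{Minimax Optimality}

Let $\cG$ be the class of linear softmax Top-$k$ gates on $[-1,1]^d$. Let $K\ge2k$, $d_{\rm out}=1$ and $D=Kd$. We consider two models, both with of order $D$ parameters:
\begin{itemize}
\item the \emph{frozen model}, with $d_e=0$ and $d\ge3$;
\item the \emph{trainable model}, with $d_e=d\ge k\log_2K+3$ and $L=2$.
\end{itemize}
In either model, define
\[
\cR(n,m,s)=\inf_{(m,s)\text{-procedures}}\ \sup\ \E\|\hat f-f_*\|_\mu^2 .
\]
The supremum is over all experts and data distributions that satisfy Assumption~\ref{as:data} with $f_*\in\cH$. We write $\cR\approx\Phi$ if $c_k\Phi/\log K\le\cR\le C_k\Phi\log^3(Kn)$.

\begin{theorem}\label{thm:minimax}
Let $\gamma=\min\{k,3/2\}$ in the frozen model and $\gamma=k$ in the trainable model.
\begin{enumerate}
\item[(a)] If $2k\le m\le K$, then in both models
\[
\cR(n,m,K)\approx\min\Big\{1,\ \sqrt{\frac{\rho D}n},\ \frac{\rho^\gamma D}n\Big\}.
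\]
\item[(b)] If $k\ge2$ and $2k\le m\le K$, then in the frozen model, for all $k\le s\le K$,
\[
\cR(n,m,s)\approx\min\Big\{1,\ \sqrt{\frac{\rho D}n},\ \frac{\rho^{3/2}D}n\Big\}+\frac1s\min\Big\{1,\ \frac{\rho^2D}n\Big\}.
\]
\item[(c)] If $2\le m<2k$, then in both models $\cR(n,m,K)\approx\min\{1,\sqrt{\rho D/n}\}$.
\end{enumerate}
\end{theorem}

The risk can only grow when $s$ decreases, and Theorem~\ref{thm:general}(a) holds for every $s\ge k$. This gives the remaining entries of the table in the introduction. The last theorem removes the cap on calls per sample.

\begin{theorem}\label{thm:calls}
In either model and for every $n$, a procedure that makes at most $T$ calls in total during training has worst-case risk at least $c_k\min\{1,KD/T\}$, even if $s=K$.
\end{theorem}

\noindent\textbf{Remark (Samples against compute).}
Fix $k$ and a small target risk $\varepsilon$, and ignore logarithms. Dense training reaches it with $D/\varepsilon$ samples, $KD/\varepsilon$ calls and $s=k$, by Theorem~\ref{thm:general}(a). By Theorem~\ref{thm:calls}, no procedure uses fewer calls, and hence none uses fewer samples. With a cap $m\ge2k$ and dense inference, the necessary and sufficient budget of calls is of order
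\[
nm=\frac{KD}{\varepsilon}\cdot\min\Big\{\frac1\varepsilon,\ \rho^{\gamma-1}\Big\}.
\]
For Top-$1$ routing, the extra samples exactly cancel the saving per sample. For $k\ge2$ they more than cancel it. With frozen experts and $s=k\ge2$, the overhead is $\rho$: a saving of a factor $\rho$ on each sample becomes a loss of a factor $\rho$ overall.

\section{CONCLUSION}

Once training is sparse, the number of experts that are run enters the leading term of the minimax rate. Its exponent depends on whether the router combines experts, on whether the experts are trained, and on how sparse inference must be. In the worst case, the computational benefit of sparsity is confined to inference.

These results have limits. They treat the experts as black boxes, and do not exclude savings on structured families of experts. The lower bounds use labels in $\{\pm1\}$, and the one for trainable experts uses nonlinear heads. Our procedures economize on calls but take time exponential in $H$. We have not determined the optimal dependence of the constants on $k$, nor the sharp rate when $m<2k$ and inference is also sparse.

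\clearpage
\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{Supplementary to \emph{Background}}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Fix $x_1,\dots,x_n$. Consider the affine functions
\[
w\mapsto(w_i-w_j)^\top x_t-\log\frac l{2Kn},\qquad i,j\in[K],\ t\in[n],\ l\in[2Kn].
\]
Any $M$ affine functions on $\rr^p$ have at most $(2M+1)^p$ sign patterns, so these have at most $(5K^3n^2)^{Kd}$. Take two routers with the same pattern and an input $x_t$. The case $l=2Kn$ shows that they order the scores identically. Let $r,r'$ be their vectors of kept weights $\exp(w_i^\top x_t-\max_jw_j^\top x_t)$. These agree within $1/(2Kn)$ in each coordinate, and $\|r\|_1\ge1$. Hence the gates differ by at most $2\|r-r'\|_1\le1/n$ in $\ell_1$. One router from each pattern gives the cover.
\end{proof}

Our procedures begin by reducing $\cH$ to a finite class, which uses no calls. Put $n'=\lfloor n/2\rfloor$. Let $\cG_0\subseteq\cG$ be a $1/n$-cover on $x_1,\dots,x_{n'}$ of size at most $N_\cG$. Let $\cH_0$ consist of the models with gate in $\cG_0$ and parameters in a fixed $1/(Ln)$-net of $[0,1]^{Kd_e}$. Then $\log|\cH_0|\le H$.

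\begin{lemma}\label{lem:net}
$\E\min_{f\in\cH_0}\|f-f_*\|_\mu^2\le\App+CH/n$.
\end{lemma}

\begin{proof}
Fix $f\in\cH$ with gate $g$. Let $g^\circ\in\cG_0$ be within $1/n$ of $g$ on the first $n'$ inputs. Let $Z$ count the points among the next $n'$ inputs at which $\|g^\circ-g\|_1>3/n$.

Condition on these $2n'$ inputs up to their order, and fix a $1/n$-cover of $\cG$ on them. If $Z\ge z$, then the member of this cover that approximates $g^\circ$ is more than $2/n$ away from $g$ on at least $z$ points, and all such points lie in the second half. For a fixed member this has probability at most $2^{-z}$. So $\PP(Z\ge z)\le N_\cG2^{-z}$ and $\E Z\le CH$.

Since $g^\circ$ is independent of the second half, a fresh input $x$ satisfies $\E\|g^\circ(x)-g(x)\|_1\le3/n+2\E Z/n'$. Rounding the expert parameters gives $f^\circ\in\cH_0$ with $\E\|f^\circ(x)-f(x)\|\le CH/n$. Finally, $v\mapsto\|v-f_*(x)\|^2$ is $4$-Lipschitz on the unit ball.
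\end{proof}

\section{Supplementary to \emph{Estimation Error Rates}}

\subsection{Exponential Weights with a Tempered Loss}

All our procedures process the next $n'$ samples in rounds $t=1,\dots,n'$. They start from the uniform distribution $Q_1$ on $\cH_0$ and update $Q_{t+1}(f)\propto Q_t(f)e^{-\eta\hat\cL_t(f)}$. Within a round we drop the index $t$, and write $f$ also for the value of $f$ at the current input $x$. Put $\bar f=\E_{f\sim Q}f$ and $V=\E_{f\sim Q}\|f-\bar f\|^2$. The tempered loss \eqref{eq:tempered} satisfies
\begin{equation}\label{eq:Lfacts}
\E_{f\sim Q}\cL(f)=\lambda V,\qquad\cL(f)\le\|f-f_*\|^2-\|\bar f-f_*\|^2 .
\end{equation}
Expanding around $\bar f$ also gives
\begin{equation}\label{eq:anchor}
\E_{h\sim Q}\big\langle f-h,\ 2(h-f_*)+\lambda(f-h)\big\rangle=\cL(f)-(2-\lambda)V,\qquad\E_{f,h\sim Q}\|f-h\|^2=2V.
\end{equation}

At the end we draw a uniform round $t^*$. If $s=K$ we output $\bar f_{t^*}$ and put $\ell=\infty$. Otherwise we output the average of $\ell=\lfloor s/k\rfloor$ independent draws from $Q_{t^*}$, which needs at most $s$ calls per input. In both cases $1/\ell\le2k/s$. Writing $\mathsf B=\E\|\bar f_{t^*}-f_*\|_\mu^2$ and $\mathsf V=\E V_{t^*}\le1$, we have
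\begin{equation}\label{eq:output}
\E\|\hat f-f_*\|_\mu^2=\mathsf B+\mathsf V/\ell .
\end{equation}

Every estimate below has the form $\hat\cL(f)=R_f-2\langle U_f,\xi\rangle$, where $(R_f,U_f)$ is independent of the noise $\xi$ given the past and $x$. Put $\Gamma_f=|R_f|+\|U_f\|$.

\begin{lemma}\label{lem:ew}
Let $\eta\le1$. Suppose that in every round, conditionally on the past and on $x$:
\begin{enumerate}
\item[(1)] $|\E R_f-\cL(f)-c_0|\le C/n$ for all $f$, for some $c_0$ that does not depend on $f$;
\item[(2)] $\Gamma_f\le1/(2\eta)$ for all $f$;
\item[(3)] $\E_{f\sim Q}\E\,\Gamma_f^2\le\alpha V+\alpha_0$.
\end{enumerate}
Then $\mathsf B+(\lambda-3\eta\alpha)\mathsf V\le\App+CH/(\eta n)+3\eta\alpha_0$.
\end{lemma}

\begin{proof}
Integrating over the noise gives $\E_\xi e^{-\eta\hat\cL(f)}\le e^z$ with $z=-\eta R_f+2\eta^2\|U_f\|^2$. By (2), $|z|\le\eta\Gamma_f\le1/2$. Hence $e^z\le1+z+z^2\le1-\eta R_f+3\eta^2\Gamma_f^2$.

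Let $f^\circ$ minimize $\|f-f_*\|_\mu$ over $\cH_0$. The normalizing constants telescope, so
\[
-H-\eta\sum_t\hat\cL_t(f^\circ)\le\sum_t\log\E_{f\sim Q_t}e^{-\eta\hat\cL_t(f)}\le\sum_t\Big(\E_{f\sim Q_t}e^{-\eta\hat\cL_t(f)}-1\Big).
\]
Take expectations and apply (1) and (3). This yields
\[
\frac1{n'}\sum_t\E\big[\E_{f\sim Q_t}\cL_t(f)-\cL_t(f^\circ)\big]\le\frac H{\eta n'}+3\eta(\alpha\mathsf V+\alpha_0)+\frac Cn .
\]
By \eqref{eq:Lfacts}, the left side is at least $\lambda\mathsf V+\mathsf B-\E\|f^\circ-f_*\|_\mu^2$. Lemma~\ref{lem:net} completes the proof.
\end{proof}

Suppose in addition that $3\eta\alpha\le\lambda/2$ and $\lambda\ge\min\{1,2/\ell\}$. Then $\mathsf B+\mathsf V/\ell\le\kappa_s(\mathsf B+\lambda\mathsf V/2)$, and \eqref{eq:output} gives
\begin{equation}\label{eq:fast}
\E\|\hat f-f_*\|_\mu^2\le\kappa_s\App+CH/(\eta n)+6\eta\alpha_0 .
\end{equation}

We also record a sampling bound. Let $J\subseteq[K]$ be a uniform set of size $j$, let $\psi\in\rr^K$, and let $v_1,\dots,v_K$ lie in the unit ball. Put $U=(K/j)\sum_{i\in J}\psi_iv_i$. Since $\E\|U\|\le\|\psi\|_1$,
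\begin{equation}\label{eq:HT}
\E U=\sum_i\psi_iv_i,\qquad\|U\|\le\frac Kj\|\psi\|_1,\qquad\E\|U\|^2\le\frac Kj\|\psi\|_1^2 .
\end{equation}

\subsection{General MoE Class}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\textbf{Part (a).} Take $\lambda=1$. Draw $h\sim Q$ and an independent uniform set $J$ of size $m-k$. Call the active experts of $h$ and the experts in $J$. Let $I_f$ indicate that the active set of $f$ lies in $J$. Then
\[
\pi_f:=\E I_f\ge\tbinom{m-k}k\big/\tbinom Kk\ge(2e\rho)^{-k}=:\pi .
\]
Put $U_f=I_f(f-h)/\pi_f$ and $\hat\cL(f)=\langle U_f,2(h-y)+(f-h)\rangle$. This can be computed from the calls. Condition (1) follows from \eqref{eq:anchor}. Moreover $\Gamma_f\le7\|U_f\|\le14/\pi$ and $\E_Q\E\Gamma_f^2\le98V/\pi$. Apply \eqref{eq:fast} with $\eta=\pi/600$ and $\alpha_0=0$.

\step{Part (b).} The risk is at most $4$, so we may assume $\rho H\le n$. Take $\lambda=0$. Draw $h\sim Q$ and then an index $i\sim g^h(x)$. One call gives $v=a_i(x;\vartheta^h_i)$, whose mean is $\bar f$. Use the other $m-1$ calls on an independent uniform set to form the unbiased estimate $U_f$ of $f$ in \eqref{eq:HT}. Put $\hat\cL(f)=2\langle U_f,v-y\rangle$. Then (1) holds, $\Gamma_f\le5\|U_f\|\le10\rho$, and $\E\Gamma_f^2\le50\rho$. Apply Lemma~\ref{lem:ew} with $\alpha=0$, $\alpha_0=50\rho$ and $\eta=\sqrt{H/(\rho n)}/20$, and then \eqref{eq:output}.
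\end{proof}

\subsection{Frozen Experts}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
\textbf{Step 1: Stopping levels.} We assign a level $\omega_f\in\{1,2,4,\dots\}$ to each $f$. For $u=1,2,4,\dots$ in turn, let
\[
\Sigma_u=\epsilon I+\sum_hQ_h\min\{\omega_h,u\}\,\psi_h\psi_h^\top,
\]
where the minimum is read as $u$ if $h$ has no level yet. Give level $u$ to every unassigned $f$ with $\psi_f^\top\Sigma_u^{-1}\psi_f\le1$. Each $f$ is assigned by the time $uQ_f\ge1$, so the process ends. By construction,
\begin{equation}\label{eq:levels}
\psi_f^\top\Sigma_u^{-1}\psi_f\le1\iff u\ge\omega_f .
\end{equation}
In the semidefinite order, $\Sigma_u$ increases with $u$ and $\Sigma_u/u$ decreases.

\step{Step 2: Total mass.} Let $\bar\omega=\sum_hQ_h\omega_h=1+\sum_uu\,Q(\omega>u)$, where sums over $u$ run over powers of two. We have $\Sigma_{2u}-\Sigma_u=u\sum_{\omega_h>u}Q_h\psi_h\psi_h^\top\preceq\Sigma_u$. By \eqref{eq:levels}, and since $z\le2\log(1+z)$ on $[0,1]$,
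\[
u\,Q(\omega>u)\le\operatorname{tr}\big(\Sigma_u^{-1}(\Sigma_{2u}-\Sigma_u)\big)\le2\log\frac{\det\Sigma_{2u}}{\det\Sigma_u}.
\]
Every $\Sigma_u$ has trace at most $r\epsilon+2\bar\omega$, and $\det\Sigma_1\ge\epsilon^r$. Summing over $u$ gives $\bar\omega\le1+2r\log(1+2\bar\omega/(r\epsilon))$. Hence $\bar\omega\le Cr\log(2/\epsilon)=W$.

\step{Step 3: Properties (i) and (ii).} Define
\[
q_h=\frac{Q_h\omega_h}{\bar\omega},\qquad\chi(f,h)=\bar\omega\,\frac{\min\{\omega_f,\omega_h\}}{\omega_h}\,\psi_f^\top\Sigma_{\omega_f}^{-1}\psi_h .
\]
Then $\sum_hq_h\chi(f,h)\psi_h=\psi_f-\epsilon\Sigma_{\omega_f}^{-1}\psi_f$. The last term has squared norm at most $\epsilon\,\psi_f^\top\Sigma_{\omega_f}^{-1}\psi_f\le\epsilon$, which proves (i).

The two monotonicity properties and \eqref{eq:levels} give $\psi_h^\top\Sigma_{\omega_f}^{-1}\psi_h\le\max\{1,\omega_h/\omega_f\}$. So $|\chi(f,h)|\le\bar\omega$ by Cauchy--Schwarz. Also
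\[
\sum_hq_h\chi(f,h)^2\le\bar\omega\sum_hQ_h\min\{\omega_f,\omega_h\}\big(\psi_f^\top\Sigma_{\omega_f}^{-1}\psi_h\big)^2\le\bar\omega\,\psi_f^\top\Sigma_{\omega_f}^{-1}\psi_f\le\bar\omega .
\]

\step{Step 4: Property (iii).} Let $M_u=\sum_{\omega_f=u}Q_f\psi_f\psi_f^\top$. The left side of (iii) equals $\bar\omega Q_h\sum_ut_u$, where
\[
t_u=\frac{\min\{u,\omega_h\}^2}{\omega_h}\,\psi_h^\top\Sigma_u^{-1}M_u\Sigma_u^{-1}\psi_h .
\]
For $u\ge\omega_h$, use $uM_u\preceq\Sigma_u$ and \eqref{eq:levels} to get $t_u\le\omega_h/u$. These terms sum to at most $2$.

For $u<\omega_h$, put $G_u=\Sigma_u/u$, so that $t_u=\omega_h^{-1}\psi_h^\top G_u^{-1}M_uG_u^{-1}\psi_h$. From $G_u$ to $G_{2u}$ no coefficient increases, and that of $M_u$ drops from $1$ to $1/2$. Thus $M_u\preceq2(G_u-G_{2u})$. For positive definite $A$ and $B$ we have $A^{-1}(A-B)A^{-1}\preceq B^{-1}-A^{-1}$, because the difference of the two sides is $(B^{-1}-A^{-1})B(B^{-1}-A^{-1})$. Therefore the sum telescopes:
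\[
\sum_{u<\omega_h}t_u\le\frac2{\omega_h}\sum_{u<\omega_h}\psi_h^\top\big(G_{2u}^{-1}-G_u^{-1}\big)\psi_h\le2\,\psi_h^\top\Sigma_{\omega_h}^{-1}\psi_h\le2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frozen}]
Put $\mathsf l=\log(Kn)$, $\epsilon=(Kn)^{-2}$ and $\lambda=\min\{1,\max\{\rho^{-1/2},2/\ell\}\}$. In each round, draw $h\sim Q$ and call its active experts. Let $\psi_f=g^f(x)-g^h(x)$, so that $\|\psi_f\|_1\le2$ and $\|\psi_f\|^2\le2$. Let $\mathsf A$ be the matrix with columns $a_i(x)$. Then $f-h=\mathsf A\psi_f$ and $\|\mathsf A\|_F\le\sqrt K$. The vectors $\psi_f$ are known without calls. Apply Lemma~\ref{lem:design} to them, obtaining $q$, $\chi$ and $W\le CK\mathsf l$.

\step{Step 1: The estimate when $m\ge3k$.} Let $b=\lfloor m/(3k)\rfloor$. Draw $h_1,\dots,h_b$ independently from $q$, call their active experts, and put
\[
U^0_f=\frac1b\sum_{j=1}^b\chi(f,h_j)\,(h_j-h).
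\]
Given $h$, property (i) shows that $\E U_f^0$ is within $1/n$ of $f-h$. Property (iii) shows that the variance of $U_f^0$, averaged over $f\sim Q$, is at most $(4W/b)\,\E_{h'\sim Q}\|h'-h\|^2$. Averaging over $h$ gives
\begin{equation}\label{eq:Uvar}
\E_{f\sim Q}\E\|U^0_f\|^2\le(4+8W/b)V+2/n^2\le Ck\rho\,\mathsf l\,V+2/n^2 .
\end{equation}

Next we truncate. Bernstein's inequality in Hilbert space \citep{pinelis} concerns $b$ independent centered vectors with norms at most $B$ and second moments at most $\sigma^2$. It states that their average has norm at most $\sqrt{2\sigma^2z/b}+Bz/b$ with probability at least $1-2e^{-z}$. By (ii), it applies with $B=\sigma^2=4W$. Take $z=\log(4Wn)$. For each $f$ and $h$ we get $\|U^0_f\|\le Ck\rho\,\mathsf l^2$, except with probability $1/(2Wn)$. Let $U_f$ be the projection of $U_f^0$ onto the ball of this radius. Since $\|U_f^0\|\le2W$, the projection moves the mean by at most $1/n$. It also preserves \eqref{eq:Uvar}.

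Use $\lfloor m/3\rfloor$ further calls on an independent uniform set to form the estimate $U_f'$ of $\mathsf A\psi_f$ in \eqref{eq:HT}. It satisfies $\|U_f'\|\le C\rho$ and $\E[\|U_f'\|^2\mid h]\le C\rho$. We have made at most $m$ calls. Define
\[
\hat\cL(f)=\big\langle U_f,\ 2(h-y)+\lambda U_f'\big\rangle .
\]
Given $h$, the vectors $U_f$ and $U_f'$ are independent. So \eqref{eq:anchor} gives condition (1). Since $\Gamma_f\le\|U_f\|(5+\lambda\|U_f'\|)$, we obtain
\begin{equation}\label{eq:Gamma}
\Gamma_f\le Ck^2\rho\,\mathsf l^2(1+\lambda\rho),\qquad\E_{f\sim Q}\E\Gamma_f^2\le C(1+\lambda^2\rho)\big(k^2\rho\,\mathsf l\,V+n^{-2}\big).
\end{equation}

\step{Step 2: The estimate when $2k\le m<3k$.} Now we can afford only one more model $h'$, so we toss a fair coin. On heads, draw $h'\sim q$ and put
\[
U_f=2\chi(f,h')(h'-h),\qquad\hat\cL(f)=2\langle U_f,h-y\rangle .
\]
On tails, apply Lemma~\ref{lem:design} to the matrices $\psi_f\psi_f^\top\in\rr^{K^2}$, divided by $\sqrt2$. This gives $q'$, $\chi'$ and $W'\le CK^2\mathsf l$. Draw $h'\sim q'$ and put
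\[
U_f=0,\qquad\hat\cL(f)=2\lambda\chi'(f,h')\|h'-h\|^2 .
\]
We have $\|f-h\|^2=\langle\mathsf A^\top\mathsf A,\psi_f\psi_f^\top\rangle$ and $\|\mathsf A^\top\mathsf A\|_F\le K$. So (i) and \eqref{eq:anchor} give condition (1). By (ii), $\Gamma_f\le C(W+\lambda W')$. By (iii) and $\|h'-h\|\le2$, we have $\E_Q\E\Gamma_f^2\le C(W+\lambda^2W')V$. Since $K\le3k\rho$, the bounds \eqref{eq:Gamma} hold again.

\step{Step 3: Oracle inequality.} Choose $1/\eta=C'k^2\rho\,\mathsf l^2(1/\lambda+\lambda\rho)$ with $C'$ a large constant. By \eqref{eq:Gamma}, conditions (2) and (3) hold with $3\eta\alpha\le\lambda/2$ and $\eta\alpha_0\le1/n$. So \eqref{eq:fast} applies. Finally,
\[
1/\lambda+\lambda\rho\le2\lambda\rho\le2\sqrt\rho+8k\rho/s .\qedhere
\]
\end{proof}

\subsection{Minimax Optimality: Two Reductions}

Put $q_0=\lfloor K/(2k)\rfloor$. A \emph{local problem} has two ingredients.
\begin{itemize}
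\item A family $\cS$ of subsets of $[K]$ of a common size $j\le k$. It is either the family of all $j$-sets, or a family of $\lfloor K/k\rfloor$ disjoint $k$-sets.
\item For each $S\in\cS$, a law $P_S$ of $(A,Y)$. Here $A_i$ is the answer of expert $i$ and $Y\in\{\pm1\}$. The regression function $f_S(A)=\E_S[Y\mid A]$ is the average output of the experts in $S$.
\end{itemize}
Let $\cS'$ consist of the members of $\cS$ that are disjoint from $q_0-1$ given members, and let $S$ be uniform on $\cS'$. A local procedure receives $N$ samples from $P_S$, where $N$ is independent of $S$ and has mean $\bar N$. It sees their labels and makes at most $m$ calls on each. It then predicts $f_S(A)$ for a fresh $A$, using at most $s$ calls. The \emph{local risk} is the least mean squared error over all local procedures and all choices of $\cS'$. We may assume that predictions lie in $[-1,1]$.

At least $K/2+k$ experts lie outside the given members. Hence $|\cS'|\ge2$, and any set of $m$ experts
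\begin{equation}\label{eq:count}
\begin{aligned}
&\text{meets at most a fraction }2jm/K\text{ of the members of }\cS',\\
&\text{and contains at most a fraction }(2m/K)^j\text{ of them if $\cS$ is the family of all $j$-sets.}
\end{aligned}
\end{equation}

\begin{lemma}[Embedding]\label{lem:embed}
Let $1\le p_0\le d/3$, $M=p_0q_0$ and $\beta\in(0,1]$. For a local problem with answers in $[-1,1]$, the risk $\cR(n,m,s)$ of either model is at least $\beta$ times the local risk with $\bar N=\beta n/M$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Inputs.} Choose $p_0$ disjoint coordinate planes that avoid the last coordinate, and $q_0$ distinct unit vectors in each. Call these $M$ vectors $u_c$ the \emph{contexts}. With probability $\beta$ the input is $u_c+ve_d$, where $c$ is uniform and $v$ is uniform on a finite grid in $[0,1]$. Otherwise the input is $0$, where every expert vanishes.

\step{Step 2: Routers.} Independently in each plane, give the contexts a uniformly random tuple of disjoint sets $S_c\in\cS$. Put $w_i=\Lambda\sum_{c:\,i\in S_c}u_c$. In context $c$, the experts of $S_c$ have score $\Lambda$. All others have score at most $\theta\Lambda$, for a fixed $\theta<1$. As $\Lambda\to\infty$, the Top-$k$ gate therefore tends to the uniform distribution on $S_c$.

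\step{Step 3: Experts and labels.} Independently for each pair $(c,v)$, draw the answers of the experts at $u_c+ve_d$ from the $A$-marginal of $P_{S_c}$. Let $f_*$ be the resulting MoE, and let $y\in\{\pm1\}$ have conditional mean $f_*(x)$. Each realization satisfies Assumption~\ref{as:data}, by Hoeffding's lemma, and has $f_*\in\cH$. So the worst-case risk is at least the average risk.

\step{Step 4: One context at a time.} Let $\Lambda$ and the size of the grid tend to infinity. The probability that a nonzero input occurs twice among the training and test inputs tends to zero. Since the loss is bounded, we may pass to the limit experiment. There, each sample in context $c$ is an independent draw from $P_{S_c}$, and $v$ is independent noise. The average risk is at least $(\beta/M)\sum_cr_c$, where $r_c$ is the mean squared error on a test input in context $c$.

Fix $c$ and condition on all the other sets $S_{c'}$. Then $S_c$ is uniform on a family $\cS'$ as above. A local procedure can simulate the samples from the other contexts, and $N$ is binomial with mean $\beta n/M$. So $r_c$ is at least the local risk.
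\end{proof}

Unless stated otherwise we take $p_0=\lfloor d/3\rfloor$, so that $M\ge D/(24k)$.

The \emph{view} $O_t$ of sample $t$ lists the experts called on it and their answers. For a view $o$, let $P(o,y)$ be the probability that $A$ agrees with $o$ and $Y=y$. Conditioning on $o$ means conditioning on the event that $A$ agrees with $o$. We write $\PP$ for the law of the training transcript when the samples have law $P$.

\begin{lemma}[Information]\label{lem:info}
Suppose that $A$ takes finitely many values.
\begin{enumerate}
\item[(a)] Let $P_0$ and $P'$ have the same support, and suppose that $Z(o,y)=P'(o,y)/P_0(o,y)$ is at least $1/2$ there. Then $\KL(\PP_0\|\PP')\le\E_0\sum_t(Z(O_t,Y_t)-1)^2$.
\item[(b)] Suppose that $A$ has the same law $\nu$ under every $P_S$, and under a null law $P_0$ with $\E_0[Y\mid A]=f_0(A)$. Suppose that $|f_0|,|f_S|\le1/3$ and $\|f_S-f_{S'}\|_\nu^2\ge\Delta^2$ for $S\ne S'$. Then a local procedure has mean squared error at least $\Delta^2/16$ provided that
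\[
\mathcal I:=\frac1{|\cS'|}\sum_{S\in\cS'}\E_0\sum_t\big(\E_\nu[f_S-f_0\mid O_t]\big)^2\le\frac1{24}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition on $N$ and on the randomness of the procedure. A possible transcript has probability $\prod_tP(O_t,Y_t)$, so the divergence equals $-\sum_t\E_0\log Z(O_t,Y_t)$. Fix all samples except the $t$-th. The procedure is then a decision tree on sample $t$, and its leaves $(O_t,Y_t)$ partition the sample space. Hence $\E_0Z(O_t,Y_t)=1$. Now use $-\log z\le1-z+(z-1)^2$ for $z\ge1/2$.

(b) For $P'=P_S$ we have $Z(o,y)=(1+y\E_\nu[f_S\mid o])/(1+y\E_\nu[f_0\mid o])\ge1/2$. By (a), the average of $\KL(\PP_0\|\PP_S)$ is at most $3\mathcal I\le1/8$. By Pinsker's inequality, the average total variation distance is at most $1/4$. The events $\{\|\hat f-f_S\|_\nu<\Delta/2\}$ are disjoint, so their average $\PP_0$-probability is at most $1/2$. Their average $\PP_S$-probability is thus at most $3/4$.
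\end{proof}

\subsection{Minimax Optimality: Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:calls}]
Let $\cS$ be the singletons, and take $\beta=1$. Put $T_0=16T/M$ and $\tau^2=\min\{1/9,K/(48T_0)\}$. Let the $A_i$ be independent and uniform on $\{\pm\tau\}$, with $f_{\{i\}}=A_i$ and $f_0=0$. A local procedure with at most $T_0$ calls has $\mathcal I\le2\tau^2T_0/K\le1/24$. Since $\Delta^2=2\tau^2$, its error is at least $\tau^2/8$.

In Step 4 of Lemma~\ref{lem:embed}, let $T_c$ count the training calls in context $c$. Modify the local procedure so that it stops and predicts $0$ if it would exceed $T_0$ calls. Its error in that case is $\tau^2$, so $r_c\ge\tau^2/8-\tau^2\,\PP(T_c>T_0)$. At most $M/16$ contexts have $T_c>T_0$. The average of $r_c$ is therefore at least $\tau^2/16\ge c_k\min\{1,KD/T\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\textbf{Step 1: Upper bounds.} By Lemma~\ref{lem:linear}, $H\le CD\log(Kn)$ in both models. Predicting $0$ has risk at most $1$. Theorems~\ref{thm:general} and~\ref{thm:frozen} with $\App=0$ then give (a) and (c), since $\rho^2/K\le\rho$. For (b), use Theorem~\ref{thm:frozen} if $n\ge\rho^2D$ and Theorem~\ref{thm:general}(b) otherwise.

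For the lower bounds, Theorem~\ref{thm:calls} with $T=nm$ gives
\begin{equation}\label{eq:basic}
\cR(n,m,s)\ge c_k\min\{1,\rho D/n\}.
\end{equation}
This settles $k=1$, so let $k\ge2$ from now on.

\step{Step 2: The exponent $3/2$.} We hide a pair of experts that almost cancel. If $K<1024$ then \eqref{eq:basic} suffices, so assume $K\ge1024$. Let $\cS$ be the family of all pairs, and put
\begin{equation}\label{eq:beta}
\beta=\min\Big\{1,\frac{\rho^2M}{16n}\Big\},\qquad\text{so that}\quad\bar N\le\frac{\rho^2}{16}.
\end{equation}
Let $\delta=\min\{1/4,\sqrt{\rho/(288\bar N)}\}$, and let $P_0$ be uniform on $\{\pm1\}^{K+1}$. For $S=\{i,j\}$, define $P_S$ and an auxiliary law $P_S'$ by
\begin{align*}
\frac{dP_S}{dP_0}&=\big(1-(1-2\delta)A_iA_j\big)\Big(1+Y\frac{A_i+A_j}2\Big)=1-(1-2\delta)A_iA_j+\delta Y(A_i+A_j),\\
\frac{dP_S'}{dP_0}&=(1+\delta YA_i)(1+\delta YA_j).
\end{align*}
Then $f_S=(A_i+A_j)/2$, as required.

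For a fixed predictor $\hat f:\{\pm1\}^K\to[-1,1]$, put $\hat f_l=\E_{P_0}[\hat f(A)A_l]$. On the event $A_i=A_j$, we have $f_S=A_i$ and the density of $A$ is $2\delta$. Hence
\[
\E_{P_S}(\hat f-f_S)^2\ge\delta\,\E_{P_0}\big[(1+A_iA_j)(1-2\hat fA_i)\big]=\delta(1-2\hat f_i-2\hat f_j).
\]
Let $B_S$ be the event that training produces a predictor with $\hat f_i,\hat f_j\le1/8$. On $B_S$ the error is at least $\delta/2$. Since $\sum_l\hat f_l^2\le1$, at most $64$ coefficients exceed $1/8$. By \eqref{eq:count}, the average of $\PP_0(B_S)$ over $\cS'$ is at least $1-256/K\ge3/4$.

Let $E_S$ be the event that $i$ and $j$ are called on a common training sample. The laws $P_S$ and $P_S'$ agree on every view that omits $i$ or $j$. So $\PP_S$ and $\PP'_S$ agree outside $E_S$, and
\[
\PP_S(B_S)\ge\PP_S'(B_S\setminus E_S)\ge\PP_0(B_S)-\PP_0(E_S)-\mathrm{TV}(\PP_0,\PP'_S).
\]
By \eqref{eq:count}, the average of $\PP_0(E_S)$ is at most $4\bar N/\rho^2\le1/4$. The ratio $Z$ for $P'_S$ equals $1$ on views that miss $S$, and otherwise satisfies $Z\ge1/2$ and $|Z-1|\le3\delta$. By Lemma~\ref{lem:info}(a) and \eqref{eq:count}, the average of $\KL(\PP_0\|\PP_S')$ is at most $36\delta^2\bar N/\rho\le1/8$. The average total variation distance is then at most $1/4$.

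Thus the average of $\PP_S(B_S)$ is at least $1/4$, and the local risk is at least $\delta/8$. Lemma~\ref{lem:embed} gives
\[
\cR(n,m,K)\ge\frac{\beta\delta}8\ge c\min\Big\{\beta,\sqrt{\frac{\beta\rho M}n}\Big\}\ge c\min\Big\{1,\sqrt{\frac{\rho M}n},\frac{\rho^{3/2}M}n\Big\}.
\]
This proves (a) for the frozen model, and gives the first term of (b).

\step{Step 3: Sparse inference.} We now hide a pair of experts whose errors cancel. If $s>K/4$, the second term of (b) is at most $4\min\{1,\rho D/n\}$ and \eqref{eq:basic} suffices. So assume $s\le K/4$, and keep $\cS$ and $\beta$ from Step 2.

Under $P_0$, let $F,Z_1,\dots,Z_K$ be independent with density $\varphi(z)=2\cos^2(\pi z)$ on $[-\frac12,\frac12]$. Let $A_l=F+Z_l$, and let $Y$ have conditional mean $F$. Under $P_{\{i,j\}}$, replace $Z_j$ by $-Z_i$. Then $f_{\{i,j\}}=F$.

Let $E_S$ now be the event that both experts of $S$ are called on a common input, whether a training input or the test input. Fix a sequence of calls that avoids $E_S$. The joint law of its answers, the labels and the test value of $F$ is the same under $P_S$ and $P_0$. Summing over such sequences,
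\[
\E_S(\hat f-F)^2\ge\E_0\big[(\hat f-F)^2\,\one\{E_S\text{ fails}\}\big].
\]
By \eqref{eq:beta}, $N\le\rho^2/8$ with probability at least $1/2$. In that case, by \eqref{eq:count}, $E_S$ occurs for at most a fraction $4N/\rho^2+(2s/K)^2\le3/4$ of the pairs in $\cS'$.

Under $P_0$, condition on the training data and on the randomness of the procedure. Whichever $s$ distinct experts are called at the test input, their answers $b_1,\dots,b_s$ are $F$ plus independent noises with density $\varphi$. We apply the van Trees argument \citep{gl}. Let $\Psi=\partial_F\log\big(\varphi(F)\prod_l\varphi(b_l-F)\big)$. Integration by parts gives $\E_0[(\hat f-F)\Psi]=1$. Also $\E_0\Psi^2=(s+1)\int\varphi'^2/\varphi=4\pi^2(s+1)$. By Cauchy--Schwarz, the conditional error is at least $1/(4\pi^2(s+1))$.

The local risk is therefore at least $1/(32\pi^2(s+1))$, and $\cR(n,m,s)\ge c\beta/s$. Together with Step 2, this proves (b).

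\step{Step 4: The exponent $k$.} We hide a rare event that shows only when $k$ experts are run together. For $\delta\le1/2$, call a random vector in $\rr^k$ a \emph{$\delta$-share} if it equals $e_1$ with probability $\delta$, and otherwise equals $e_1-e_j$ for a uniform $j\in[k]$. Its coordinate sum $R$ is $1$ in the first case and $0$ in the second. A view of $e_1$ that omits coordinate $j$ is also a view of $e_1-e_j$. Hence
\begin{equation}\label{eq:share}
\PP(R=1\mid\text{a view that omits some coordinate})\le\frac\delta{(1-\delta)/k}\le2k\delta .
\end{equation}

Let $\cS$ be the family of all $k$-sets. For each $S\in\cS$, draw an independent $\delta$-share $z^S$ with coordinates indexed by $S$ and with sum $R_S$. The answer of expert $i$ is $A_i=(z_i^S)_{S\ni i}$. Under $P_S$, expert $i\in S$ outputs $z_i^S/3$, so that $f_S=R_S/(3k)$.

This local problem embeds in the trainable model. Put $\ell_0=\lceil k\log_2K\rceil+2$ and $p_0=\lfloor d/\ell_0\rfloor$, so that $M\ge c_kD/\log K$. Give the $k$-sets distinct codes in $\{0,1\}^{\ell_0}$, and reserve $\ell_0$ coordinates of $\vartheta_i$ for each plane. On an input from a given plane, let expert $i$ output $z_i^S/3$ when those coordinates hold the code of a set $S\ni i$. This function on codes is $2$-Lipschitz. Extend it by a fixed rule to a $2$-Lipschitz function with values in $[-1,1]$. A call then reveals exactly $A_i$. The true $\vartheta_i$ holds, for each plane, the code of the set $S_c$ containing $i$, if there is one. With these experts, the proof of Lemma~\ref{lem:embed} applies unchanged.

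Take $\beta=1$ and $f_0=\delta/(3k)$. By \eqref{eq:share},
\[
\big(\E_\nu[R_S-\delta\mid O_t]\big)^2\le4k^2\delta^2\,\one\{O_t\text{ meets }S\}+R_S\,\one\{O_t\text{ contains }S\}.
\]
Under $P_0$ the labels are independent of the answers. Just before the last expert of $S$ is called on sample $t$, \eqref{eq:share} bounds the conditional probability of $R_S=1$ by $2k\delta$. So the last term has mean at most $2k\delta\,\PP_0(O_t\text{ contains }S)$. By \eqref{eq:count},
\[
\mathcal I\le C_k\bar N\big(\delta^2/\rho+\delta/\rho^k\big).
\]
This is at most $1/24$ for $\delta=c_k\min\{1,\sqrt{\rho M/n},\rho^kM/n\}$. The separation is $\Delta^2=2\delta(1-\delta)/(9k^2)$. Lemma~\ref{lem:info}(b) now proves (a) for the trainable model.

\step{Step 5: Fewer than $2k$ calls.} Let $\cS$ consist of $\lfloor K/k\rfloor$ disjoint groups of size $k$, and let any remaining experts output $0$. Take $p_0=\lfloor d/3\rfloor$ again, and $\beta=1$. For each sample, toss a hidden fair coin $F\in\{0,1\}$. Given $F$, the groups receive independent vectors $z^S\in\rr^k$. If $F=0$, then $z^S$ is a $\delta$-share. If $F=1$, then $z^S=e_1-e_j+e_{j'}$ for independent uniform $j,j'\in[k]$. Expert $i\in S$ outputs $z_i^S/3$. So $f_S=R_S/(3k)$, where $R_S$ is the coordinate sum of $z^S$.

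Let $f_0=\E[F+(1-F)\delta\mid A]/(3k)$. Then
\[
3k\,\E_\nu[f_S-f_0\mid o]=\E\big[(1-F)(R_S-\delta)\mid o\big].
\]
This vanishes if $o$ misses $S$. Otherwise its absolute value is at most $\max\{\delta,\pi_o\}$, where $\pi_o=\PP(F=0,R_S=1\mid o)$. If $o$ omits an expert of $S$, then $\pi_o\le2k\delta$ by \eqref{eq:share}.

Suppose instead that $o$ contains $S$ and that $\pi_o>0$. Since $m<2k$, the view meets at most $k-1$ other groups and contains none of them. The view of each group has probability at least $k^{-2}$ given $F=1$. Indeed, $e_1$ arises when $j=j'$, and a view of $e_1-e_j$ that omits coordinate $j'$ is also a view of $e_1-e_j+e_{j'}$. Thus $\nu(o)\ge k^{-2k}/2$, and $\pi_o\le k^{2k}\delta$.

By \eqref{eq:count}, $\mathcal I\le C_k\delta^2\bar N/\rho$. This is at most $1/24$ for $\delta=c_k\min\{1,\sqrt{\rho M/n}\}$. The separation is $\Delta^2=\delta(1-\delta)/(9k^2)$. Lemmas~\ref{lem:info}(b) and~\ref{lem:embed} prove (c).
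\end{proof}

\end{document}
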